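# GENERATIVE MODELING IN POLYLOGARITHMICALLY MANY STEPS VIA ON-POLICY DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that queries approximate scores of a $d$-dimensional data distribution needs nearly $\sqrt d$ queries in the worst case. It needs nearly $d$ if it must not amplify the score error. We show that both barriers disappear when the denoiser is trained *on-policy*, on the latents of the model built so far. We turn any Gaussian denoiser into an exactly invertible layer. Up to a negligible remainder, the layer lowers the KL divergence in proportion to the denoiser's improvement over the linear denoiser. For any bounded distribution with a small amount of added noise, $\widetilde O(\log^2(d/\varepsilon))$ rounds of denoising score matching give a normalizing flow with KL error $\varepsilon+\frac32\varepsilon_{\rm sc}^2$, where $\varepsilon_{\rm sc}$ is the $L^2$ score error of one round. A sample or an exact likelihood costs $\widetilde O(\log^5(d/\varepsilon))$ network evaluations. A variant with binary latents samples with $O(\log^2(d/\varepsilon))$ evaluations. The networks need no regularity. They need not be accurate either: any fixed fraction of the best possible improvement in denoising loss suffices to drive the KL error to zero.

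## 1 INTRODUCTION

Diffusion models reduce sampling to denoising, and the cost of this reduction is now understood. Given scores of the noised data with weighted $L^2$ error $\varepsilon_{\rm sc}$, reaching KL error $\varepsilon$ takes
$$\widetilde\Theta\big(\sqrt d+d\,\varepsilon_{\rm sc}^2/\varepsilon\big)$$
queries at inverse-polynomial tolerances (Xun & Price, 2026; Wang & Zhang, 2026; see also Chen et al., 2026b). These lower bounds fix the denoising problems before training begins.

The Picard-Corrected VAE (PC-VAE) of Anonymous (2026) uses denoising differently. It moves a latent distribution toward the Gaussian along the Wasserstein gradient flow (WGF) of a smoothed KL divergence, and it repeatedly retrains the denoiser on the current latents. Its analysis assumes exact scores and exact updates, and its bound on the number of rounds is polynomial in $d$ and $1/\varepsilon$. It also proves convergence only in smoothed KL and in $W_2$. Neither controls the generated distribution without regularity of the decoder. This leaves a basic question open:

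> Does retraining a denoiser on its own latents give a correct generative model, and can that model be faster than every diffusion sampler?

We answer both parts affirmatively, with an exponential speedup. The construction rests on two ideas.

a) **Rounding can supply the noise.** If a point is rounded on a suitable random grid, the rounding error is exactly Gaussian. We query the denoiser at the center of a grid cell and move the point within that cell. The inverse map can find the same cell and make the same query. Invertibility therefore imposes no Lipschitz condition on the network, and the step size need only be inverse-polylogarithmic.

b) **A round only has to remove a fraction of the error.** A diffusion sampler with few steps leaves a large KL error. When the sampler is a bijection, this error is exactly the divergence of the new latent distribution from the Gaussian. The next round acts on it, so the error decays geometrically.

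Our contributions are the following.

- We convert denoising loss into log-likelihood, for every measurable network with finite loss (Theorem 1).
- We obtain a normalizing flow of polylogarithmic depth for arbitrary smoothed bounded data, assuming only weak denoisers. Score errors do not accumulate over rounds (Theorem 2).
- With binary latents, we reduce the cost to $O(\log^2(d/\varepsilon))$ evaluations, all at noise variance $\Omega(1/\log(d/\varepsilon))$ (Theorem 3).

## 2 RELATED WORKS

**Complexity of diffusion sampling.** Benton et al. (2024) and Conforti et al. (2025) proved bounds nearly linear in $d$, and Chen et al. (2026a) made the dependence on accuracy polylogarithmic. The works cited in Section 1 then settled the query complexity. Our results do not contradict them, because our networks are trained on other distributions. That a geometric schedule captures a fixed fraction of the KL divergence is implicit in discretization analyses such as Conforti et al. (2025) and, for masking, Chen et al. (2025). Distillation (Song et al., 2023) also uses further training to shorten sampling. Our bounds additionally cover the cost of producing each training example, and involve no teacher and no Lipschitz constant.

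**Gaussianization and boosting.** Iterative Gaussianization was studied by Chen & Gopinath (2000). For coupling flows, Draxler et al. (2022; 2024) give whitening rates and qualitative convergence. Our layers are tree-based transforms of the kind used by Inouye & Ravikumar (2018) and Awaya & Ma (2021), who fit trees directly to the current residuals. We instead draw the tree at random and read all its splitting probabilities from a denoiser. Grover & Ermon (2018) and Cranko & Nock (2019) extend boosting (Schapire, 1990) to density estimation. Their multiplicative updates leave a separate sampling problem.

**Dithered quantization.** Rounding on a randomly shifted lattice produces uniform noise (Zamir & Feder, 1992), and a random step size makes the noise Gaussian (Agustsson & Theis, 2020). Yang et al. (2024) use dithering for diffusion-based compression. Averaging over shifted and dilated dyadic grids comes from harmonic analysis (Petermichl, 2000). We combine these devices with arithmetic coding (Rissanen & Langdon, 1979).

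## 3 BACKGROUND AND MOTIVATION

Let $q=\mathcal N(0,I_d)$ and $\mathcal G(p)=D_{\rm KL}(p\|q)$. We write $\gamma,\varphi,\Phi$ for the scalar standard Gaussian measure, density and distribution function. The law of $x+\sigma z$, for independent $x\sim p$ and $z\sim q$, is $p^\sigma$. Relative Fisher information is $I(\cdot\|\cdot)$.

If $\Psi$ is a bimeasurable bijection and $\widehat p=\Psi^{-1}_\#q$ is the associated generative model, then
$$D_{\rm KL}(p_0\|\widehat p)=\mathcal G(\Psi_\#p_0).\tag{1}$$
So the quantity to control is the unsmoothed divergence of the latents. PC-VAE descends $D_{\rm KL}(p^\sigma\|q^\sigma)$ at a single $\sigma$. Its authors observed that $\mathcal G$ then decreases at a rate proportional to $I(p^\sigma\|q^\sigma)$. We seek a version of this identity that survives large steps and inaccurate scores.

**Denoising advantage.** Put $\sigma_j=2^{-j}$. For score networks $s=(s_0,\dots,s_b)$, the denoising score matching (DSM) loss is
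$$\mathcal L_p(s)=\sum_{j=0}^b\mathbb E\|\sigma_js_j(x+\sigma_jz)+z\|^2 .$$
The Gaussian score $s_j^\circ(y)=-y/(1+\sigma_j^2)$ is available without training. We define the *advantage* of $s$ as
$$A(p,s)=\mathcal L_p(s^\circ)-\mathcal L_p(s).$$
It can be estimated on held-out samples. By Tweedie's formula, its maximum $A^*(p)$ satisfies
$$A^*(p)=\sum_{j=0}^b\sigma_j^2I(p^{\sigma_j}\|q^{\sigma_j}),\qquad A^*(p)-A(p,s)=\sum_{j=0}^b\sigma_j^2\,\mathbb E_{p^{\sigma_j}}\|s_j-\nabla\log p^{\sigma_j}\|^2 .$$

**Definition 1.** For $\kappa\in(0,1]$, a network is a *$(\kappa,\varepsilon_{\rm sc})$-weak denoiser* for $p$ if $A\ge\kappa A^*-\varepsilon_{\rm sc}^2$.

The case $\kappa=1$ is the usual $L^2$ accuracy assumption. For $\kappa<1$ the condition is far too weak for a single diffusion model. For example, the score of $\mathcal N(1.1\mu,I)$ is a $(0.99,0)$-weak denoiser for $\mathcal N(\mu,I)$, although the two laws are nearly singular when $\|\mu\|$ is large.

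## 4 DITHERED GAUSSIANIZATION

### 4.1 Algorithm Outline

Each round trains a denoiser on the current latents, draws a random grid, and builds a bijection $T$ of $\mathbb R^d$ from the two. The grid is drawn after training and is then frozen, so the final model is a deterministic map.

### 4.2 Mathematical Formulation

Fix integers $b\ge0$ and $L\ge4$, and set
$$B=\sqrt L,\qquad N=b+L,\qquad \alpha=45B\log_2L,\qquad \eta=2/\alpha^2 .$$
Let $r_j=\sigma_j(s_j-s_j^\circ)$ for $j\le b$, and $r_j=0$ for $j>b$.

**The grid.** Independently for each coordinate $i$, draw $V_i\sim{\rm Unif}[0,1]$ and $R_i$ with density $2R^2\varphi(R)$ on $(0,\infty)$. The points $2R_i(V_i+\sigma_j\mathbb Z)$ cut the line into half-open *level-$j$ intervals*. Each of them is the union of two level-$(j+1)$ intervals.

Given $x$, let $C_{j,i}$ be the level-$j$ interval containing $x_i$. Let $y_j\in\mathbb R^d$ be the center of the *cell* $\prod_iC_{j,i}$.

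**Test functions.** For $t\in C_{j,i}$, put $\zeta=(y_{j,i}-t)/\sigma_j$ and $\lambda=(R_i^2-\zeta^2)/2$. Define
$$g(\lambda)=2(1-e^{-\lambda}),\qquad h_{j,i}(t)=\frac{\sigma_j\,g(\lambda)}{1+\sigma_j^2},$$
$$\psi_{j,i}(t)=t\,h_{j,i}(t)-h_{j,i}'(t)=\frac{\sigma_jt\,g(\lambda)-\zeta g'(\lambda)}{1+\sigma_j^2}.\tag{2}$$
Write $\langle f\rangle_C$ for the $\gamma$-average of $f$ over $C$. We have $\psi_{j,i}\varphi=-(h_{j,i}\varphi)'$, so averages of $\psi_{j,i}$ over subintervals have closed forms. Since $h_{j,i}$ vanishes at both endpoints, $\langle\psi_{j,i}\rangle_{C_{j,i}}=0$. Finally, set
$$S_{j,i}(t)=\eta\sum_{l\le j}r_{l,i}(y_l)\,\psi_{l,i}(t),\qquad t\in C_{j,i}.$$

**The layer.** Start from $J_{0,i}=\Phi(C_{0,i})$. For $j=0,\dots,N-1$, let $C^-$ and $C^+$ be the left and right halves of $C_{j,i}$. Cut $J_{j,i}$ into a left and a right part, with lengths proportional to
$$\gamma(C^\pm)\exp\langle S_{j,i}\rangle_{C^\pm}.\tag{3}$$
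Let $J_{j+1,i}$ be the part corresponding to the half that contains $x_i$.

Let $u_i=\Phi(x_i)$. Let $u_i'$ be its image under the increasing affine map from $\Phi(C_{N,i})$ onto $J_{N,i}$, and let $w_i$ be the slope of this map. The layer is
$$T_i(x)=\Phi^{-1}\Big(\tau\Big(\frac{u_i+u_i'}2\Big)\Big).\tag{4}$$
Here $\tau$ is the piecewise linear bijection of $[0,1]$ through $(0,0)$, $(\delta/2,\delta)$, $(1-\delta/2,1-\delta)$ and $(1,1)$, where $\delta=\Phi(-B)$. Averaging with $u_i$ limits how much the layer contracts. The map $\tau$ keeps the tails from growing.

**Relation to the WGF.** This paragraph is motivation and is not used in the proofs. Ignore $\tau$ and let $N\to\infty$. To first order in $\eta$, coordinate $i$ then moves by $-\frac\eta2\sum_jr_{j,i}(y_j)h_{j,i}(x_i)$. With exact scores, the average displacement over the grid is
$$-\frac\eta2\sum_{j\le b}\frac{\sigma_j^2}{1+\sigma_j^2}\;\mathbb E_z\Big[\nabla\log\frac{p^{\sigma_j}}{q^{\sigma_j}}(x+\sigma_jz)\Big].$$
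This is a weighted sum of PC-VAE velocity fields. The layer is thus a randomized step of a multiscale smoothed KL flow.

### 4.3 Algorithm Details

**Algorithm 1** (inputs: a latent law $p_0$ and integers $L,K$). For $k=0,\dots,K-1$:

1. Set $b_k=4(k+1)L$. Train $s^{(k)}$ by DSM on $p_k$ at the levels $\sigma_0,\dots,\sigma_{b_k}$.
2. Draw a fresh grid and form $T^{(k)}$ by (4).
3. Set $p_{k+1}=T^{(k)}_\#p_k$.

Return $\Psi=T^{(K-1)}\circ\dots\circ T^{(0)}$.

**Inference.** Draw $z\sim q$ and output $\Psi^{-1}(z)$. Each layer is inverted from coarse to fine, with one network evaluation per noise level (Lemma B.1). The remaining work is $O(dN^2)$ scalar operations per layer.

**Binary variant.** Here the latent is a string $x\in\{\pm1\}^n$, initially the first $L$ binary digits of each $\Phi(x_{0,i})$. The network $f_t:\mathbb R^n\to[-1,1]^n$ is trained with the Gaussian denoising loss
$$\int_0^L\mathbb E\|f_t(tx+\sqrt t\,z)-x\|^2\,dt.\tag{5}$$
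The baseline is $\tanh$, which is the optimal denoiser for uniform bits. Advantages and Definition 1 now refer to this loss and this baseline. Each round uses one value of $t$ and lengthens the string by $L$ bits. Appendix D gives the layer.

## 5 MAIN THEORETICAL RESULTS

Our first result, proved in Appendix B, assumes nothing about the quality of the network.

**Theorem 1.** *Let $\mathcal G(p)<\infty$, and let $s$ be measurable with $\mathcal L_p(s)<\infty$. For every grid, $T$ is a bijection of $\mathbb R^d$. Each of $T$ and $T^{-1}$ can be computed, together with its Jacobian, from $b+1$ network evaluations. On average over the grid,*
$$\mathbb E\,\mathcal G(T_\#p)\le\mathcal G(p)-\frac\eta4A(p,s)+(b+1)\sum_{i=1}^d\Big(\mathbb E_p[x_i^2\mathbf 1_{x_i^2>L}]+19e^{-L/4}\Big).$$

**Proof Sketch of Theorem 1:** The decrease in $\mathcal G$ is the expected log-Jacobian in the coordinates $u=\Phi(x)$. By Hoeffding's lemma, coordinate $i$ contributes at least $\frac\eta4\sum_j(2r_{j,i}\psi_{j,i}-r_{j,i}^2)$, up to tail terms. The pair $(x,y_j)$ has exactly the law used in DSM, and $\psi_j$ is an unbiased estimate of the regression target. Hence the expectation of the sum over $i$ is $\frac\eta4A(p,s)$. □

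The remaining results use the following model of the data.

**Assumption 1.** $p_0$ is the law of $x_0=\mu+v\odot z$, where $z\sim q$. The pair $(\mu,v)$ is independent of $z$ and has an arbitrary law subject to $|\mu_i|\le1$ and $0<\rho\le v_i\le\frac12$.

After rescaling, this covers every bounded distribution with added Gaussian noise, including the hard instances of Xun & Price (2026) and Wang & Zhang (2026). It also covers the latent law of any diagonal Gaussian encoder with bounded means and log-variances. For $\varepsilon\in(0,1)$, set
$$\Lambda=\log\frac{2d}{\rho\,\varepsilon\,\kappa},\qquad L=\lceil c_0\Lambda\rceil,$$
where $c_0$ is a large absolute constant. Below, $\widetilde O$ hides powers of $\log\Lambda$.

**Theorem 2.** *Under Assumption 1, run Algorithm 1 for $K=\lceil6\Lambda/(\eta\kappa)\rceil=\widetilde O(\Lambda^2/\kappa)$ rounds. Suppose each $s^{(k)}$ is a $(\kappa,\varepsilon_{\rm sc})$-weak denoiser for $p_k$. Then $\widehat p=\Psi^{-1}_\#q$ satisfies*
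$$\mathbb E\,D_{\rm KL}(p_0\|\widehat p)\le\varepsilon+\frac{3\varepsilon_{\rm sc}^2}{2\kappa}.$$
*Drawing a sample, evaluating $\widehat p(x)$ exactly, and producing a training example for any round each take $\widetilde O(\Lambda^5/\kappa^2)$ network evaluations.*

The expectation is over the grids and any randomness in training.

**Proof Sketch of Theorem 2:** The de Bruijn identity shows that $A^*(p)$ is at least two thirds of the divergence visible at the finest noise level. The difficulty is that each layer creates finer structure, where divergence could hide. If the required number of levels doubled in each round, the speedup would be lost. We write $p_k$ as a mixture of Gaussians restricted to boxes, and track a negative moment of the boxes' side masses. This shows that $4L$ further levels per round suffice. Theorem 1 then contracts $\mathcal G$ by the factor $1-\eta\kappa/6$, up to additive errors. □

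The noise levels in Theorem 2 become very small. The next result, proved in Appendix D, shows that the speedup does not depend on this.

**Theorem 3.** *Under Assumption 1, run the binary variant for $K=\lceil16L^2/\kappa\rceil$ rounds, with a $(\kappa,\varepsilon_{\rm sc})$-weak denoiser in each round. The resulting model satisfies*
$$\mathbb E\,D_{\rm KL}(p_0\|\widehat p)\le\varepsilon+\frac{\varepsilon_{\rm sc}^2}{2\kappa}.$$
*A sample or a training example costs at most $K=O(\Lambda^2/\kappa)$ network evaluations. Every denoising problem is posed on at most $(d+K)L$ signs, at noise variance at least $1/L$.*

**Proof Sketch of Theorem 3:** A maximal coupling makes the noisy observation identical for both values of some of the bits. The denoiser's output can be computed without those bits, so it can be used to compress them. One such step removes a fraction $\kappa/(16L)$ of the divergence from the uniform law. □

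**One-step generation.** Theorem 2 also justifies the decoder adaptation used in PC-VAE. Let $x_0$ encode a data point $a$, and let $D$ be any measurable decoder. For every 1-Lipschitz $F$ with values in $[0,1]$, the triangle and Pinsker inequalities give
$$|\mathbb EF(D(z))-\mathbb EF(a)|\le\mathbb E\|D(\Psi(x_0))-a\|+\sqrt{\mathcal G(p_K)/2}.$$
With our corrector, a small reconstruction loss therefore certifies a one-step generator, whatever its Lipschitz constant.

## 6 CONCLUSIONS

The polynomial cost of diffusion sampling comes from fixing the denoising problems in advance. When they are chosen on-policy, polylogarithmically many evaluations suffice, and weak denoisers can be boosted to any accuracy.

**Limitations and Future Work.** Like other score-based guarantees, ours are reductions. They assume that the intermediate latent laws can be weakly denoised. These laws can be rougher than the data, and we do not show that they are easy to learn whenever the data score is. Our layers are discontinuous, the constants are large, and we report no experiments. We do not know the optimal power of the logarithm, or whether the original single-scale flow converges in unsmoothed KL.

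## A AUXILIARY RESULTS

Throughout, $c$ denotes an absolute constant that may change between occurrences. A law with $\mathcal G(p)<\infty$ has a finite second moment. Besides the chain rule, joint convexity and data processing for KL, we use the following standard facts.

**Lemma A.1.** *Let $p$ have a finite second moment.*

1. *(Tweedie's formula; see Vincent, 2011.) If $y=x+\sigma z$, then $\mathbb E[z\mid y]=-\sigma\nabla\log p^\sigma(y)$.*
2. *(Relative de Bruijn identity; see Verdú, 2010.) If $\nu$ is Gaussian or compactly supported, then $\frac{d}{d(\sigma^2)}D_{\rm KL}(p^\sigma\|\nu^\sigma)=-\frac12I(p^\sigma\|\nu^\sigma)$ for $\sigma>0$.*
3. *(Gaussian log-Sobolev inequality; Bakry et al., 2014.) If $\nu=\mathcal N(0,2I_d)$, then $D_{\rm KL}(p\|\nu)\le I(p\|\nu)$.*
4. *(Hoeffding, 1963.) If $X$ takes values in an interval of length $\ell$, then $\log\mathbb Ee^X\le\mathbb EX+\ell^2/8$.*

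## B PROOF OF THEOREM 1

**Lemma B.1.** *For every grid, $T$ is a bimeasurable bijection, computable in either direction with $b+1$ evaluations. In the coordinates $u=\Phi(x)$, it is diagonal and affine on each of countably many boxes, with slopes*
$$\tau'\Big(\frac{u_i+u_i'}2\Big)\,\frac{1+w_i}2\ \ge\ \frac13 .\tag{6}$$
*These boxes arise by cutting each side of a level-$N$ cell into at most three intervals. Moreover, $|T_i(x)|\le\max(B,|x_i|)$.*

*Proof.* Let $\bar J_{j,i}$ be the half-open interval whose endpoints are the averages of those of $J_{j,i}$ and $\Phi(C_{j,i})$. The box $\prod_i\bar J_{j,i}$ depends only on the level-$j$ cell of $x$. At level 0, these boxes partition $(0,1)^d$.

A level-$j$ cell determines $y_0,\dots,y_j$, and hence all $d$ cuts in (3). So the boxes of its $2^d$ children partition its own box. By induction, the level-$N$ boxes partition $(0,1)^d$.

The map $u\mapsto(u+u')/2$ sends each level-$N$ cell affinely onto its box, with slopes $(1+w_i)/2$. The bijection $\tau$ has three pieces, each of slope at least $2/3$. This proves bijectivity, (6) and the description of the pieces.

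To invert $T$, first undo $\Phi^{-1}$ and $\tau$. The resulting point identifies the level-0 cell. Given the level-$j$ cell, evaluate $r_j(y_j)$, compute the cuts, and read off the child by $d$ comparisons. Only the levels $j\le b$ need an evaluation. Either direction also yields the slopes (6).

Finally, $\tau((u_i+u_i')/2)\ge\tau(u_i/2)\ge\min(u_i,\delta)$. Together with the symmetric upper bound, this gives the last claim. □

Let ${\rm Jac}(x)$ be the product over $i$ of the slopes (6). Since $q$ is uniform in the coordinates $u$, a change of variables gives
$$\mathcal G(T_\#p)=\mathcal G(p)-\mathbb E_p\log{\rm Jac}(x).\tag{7}$$

**Lemma B.2.** *Let $x\sim p$ be independent of the grid. Then*
$$\mathbb E\sum_{i=1}^d\sum_{j=0}^b\Big(2r_{j,i}(y_j)\psi_{j,i}(x_i)-r_{j,i}(y_j)^2\Big)=A(p,s).$$

*Proof.* Fix $j$. Write $\sigma=\sigma_j$, $z=(y_j-x)/\sigma$ and $\lambda_i=(R_i^2-z_i^2)/2$. Given $x$ and $R_i$, the variable $z_i$ is uniform on $[-R_i,R_i]$. So, given $x$, the pair $(z_i,R_i)$ has density $R\varphi(R)$ on $\{R>|z_i|\}$.

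In the variables $(z_i,\lambda_i)$, this density is $\varphi(z_i)e^{-\lambda_i}$. Thus $x$, $z\sim q$ and the variables $\lambda_i\sim{\rm Exp}(1)$ are all independent. Since $\mathbb Eg(\lambda_i)=\mathbb Eg'(\lambda_i)=1$, equation (2) gives
$$\mathbb E[\psi_{j,i}(x_i)\mid x,z]=\xi_i,\qquad\xi:=\frac{\sigma x-z}{1+\sigma^2}.$$
Also $\sigma s_j^\circ(y_j)+z=-\xi$. Hence level $j$ contributes
$$\mathbb E\|\xi\|^2-\mathbb E\|r_j-\xi\|^2=2\mathbb E\langle r_j,\xi\rangle-\mathbb E\|r_j\|^2$$
to $A(p,s)$. Since $r_j(y_j)$ is a function of $(x,z)$, we may replace $\xi_i$ by $\psi_{j,i}(x_i)$ in the inner product. All terms are integrable, because $r_j(y_j)\in L^2$ and $|\psi_{j,i}(x_i)|\le2|x_i|+2R_i$. □

In the next lemma we fix a coordinate, drop the index $i$, and write $r_j$ for $r_{j,i}(y_j)$.

**Lemma B.3.** *If $|x|\le B$ and $R\le B$, then*
$$\log\frac{1+w}2\ge\frac\eta4\sum_{j=0}^b\big(2r_j\psi_j(x)-r_j^2\big)-e^{-L/4}.$$

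*Proof.* On $C_0$ we have $|t|\le3B$. The functions $|g|,|g'|,|g''|$ are at most 2 on $[0,\infty)$. So on $C_l$ we have $|\psi_l|\le8B$ and
$$\sigma_l|\psi_l'|\le|\sigma_l^2g+\sigma_lt\zeta g'+g'-\zeta^2g''|\le4+8B^2\le9L .$$
The interval $C_{l+m}$ has length at most $2B\sigma_l2^{-m}$. The oscillation of $\psi_l$ on it is therefore at most
$$a_m:=18B\min(1,L2^{-m}).$$
These numbers satisfy
$$\sum_{m\ge0}a_m\le18B(\log_2L+3)\le\alpha,\qquad \alpha^{-2}\sum_{m\ge L}a_m^2\le L^24^{-L}\le e^{-L/4}.\tag{8}$$

By (3), $w$ is the product over $j<N$ of the ratios
$$\exp\langle S_j\rangle_{C_{j+1}}\Big/\sum_\pm\frac{\gamma(C^\pm)}{\gamma(C_j)}\exp\langle S_j\rangle_{C^\pm}.$$
Applying Hoeffding's lemma to each denominator gives
$$\log w\ge\sum_{j<N}\big(\langle S_j\rangle_{C_{j+1}}-\langle S_j\rangle_{C_j}\big)-\frac18\sum_{j<N}\Big(\eta\sum_{l\le j}|r_l|a_{j-l}\Big)^2 .$$
By Young's convolution inequality and (8), the subtracted term is at most $\frac18\eta^2\alpha^2\sum_lr_l^2=\frac\eta4\sum_lr_l^2$.

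Since $\langle\psi_j\rangle_{C_j}=0$, we have $\langle S_j\rangle_{C_j}=\langle S_{j-1}\rangle_{C_j}$, where $S_{-1}=0$. So the first sum telescopes to $\langle S_b\rangle_{C_N}$. Using $|r|a\le r^2/4+a^2$,
$$\langle S_b\rangle_{C_N}\ge S_b(x)-\eta\sum_{l\le b}|r_l|a_{N-l}\ge S_b(x)-\frac\eta4\sum_lr_l^2-\eta\sum_{m\ge L}a_m^2 .$$
Therefore $\log w\ge\frac\eta2\sum_l(2r_l\psi_l(x)-r_l^2)-2e^{-L/4}$. We conclude by using $(1+w)/2\ge\sqrt w$. □

*Proof of Theorem 1.* Let $m_i=\max(|x_i|,R_i)$, and suppose first that $m_i>B$. Then
$$\log\frac{1+w_i}2\ge-\log2\ge-\frac{m_i^2}4,$$
$$\frac\eta4\sum_j(2r_{j,i}\psi_{j,i}-r_{j,i}^2)\le\frac\eta4\sum_j\psi_{j,i}(x_i)^2\le4\eta(b+1)m_i^2 .$$
Since $4\eta\le\frac12$, the conclusion of Lemma B.3 holds in all cases once we subtract $(b+1)m_i^2\mathbf 1_{m_i>B}$ from its right side.

We have $\mathbb E[R^2e^{R^2/4}]=3\cdot2^{5/2}\le17$. Hence
$$\mathbb E[m_i^2\mathbf 1_{m_i>B}]\le\mathbb E[x_i^2\mathbf 1_{x_i^2>L}]+17e^{-L/4}.$$
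Also $\log\tau'\ge\log\frac{1-2\delta}{1-\delta}\ge-2\delta\ge-e^{-L/4}$. Sum over $i$, take expectations, and apply Lemma B.2 and (7). □

## C PROOF OF THEOREM 2

**Notation.** The *hidden divergence* at level $\sigma$ is
$$H_\sigma(p)=\mathcal G(p)-D_{\rm KL}(p^\sigma\|q^\sigma).$$
A *box representation* of $p$ is a random box $U=\prod_iU_i$, coupled with $x\sim p$, such that $x$ given $U$ has law $q(\cdot\mid U)$. Its *cost* is
$$M=\mathbb E\sum_i\gamma(U_i)^{-1/2}.$$

**Lemma C.1.** *If $\mathcal G(p)<\infty$, then $A^*(p)\ge\frac23\big(\mathcal G(p)-H_{\sigma_b}(p)\big)$.*

*Proof.* Let $W$ be a Brownian motion independent of $x$. Put $Y_t=x+W_t$ and $I(t)=I(p^{\sqrt t}\|q^{\sqrt t})$. By Tweedie's formula,
$$\Xi_t:=\mathbb E[x-W_t/t\mid Y_t]=(1+t)\nabla\log\frac{p^{\sqrt t}}{q^{\sqrt t}}(Y_t).$$
For $t'<t$ we have $\mathbb E[W_{t'}/t'\mid x,W_t]=W_t/t$. Also, $(x,W_{t'})$ is conditionally independent of $Y_t$ given $Y_{t'}$. Thus $\Xi_t=\mathbb E[\Xi_{t'}\mid Y_t]$.

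By Jensen's inequality, $(1+t)^2I(t)$ is non-increasing, and hence so is $I(t)$. Parts 2 and 3 of Lemma A.1 now give
$$D_{\rm KL}(p^{\sigma_b}\|q^{\sigma_b})\le I(1)+\frac12\sum_{j=1}^b\int_{\sigma_j^2}^{4\sigma_j^2}I(t)\,dt\le\frac32\sum_{j=0}^b\sigma_j^2I(\sigma_j^2).\qquad\square$$

**Lemma C.2.** *If $\mathcal G(p)<\infty$ and $p$ has a box representation of cost $M$, then $H_\sigma(p)\le4\sqrt\sigma\,M$. The same bound holds if adding noise is replaced by quantizing each coordinate into intervals of $\gamma$-mass $\sigma$.*

*Proof.* Let $y$ be the output of either channel, and let $P$ be the law of $(x,y)$ when $x\sim p$. By the chain rule,
$$H_\sigma(p)=D_{\rm KL}\big(P(dx,dy)\,\big\|\,P(dy)\,q(dx\mid y)\big).$$
Both arguments are linear in $p$, so $H_\sigma$ is convex. It is also additive over product measures. It therefore suffices to treat $d=1$ and $p=\gamma(\cdot\mid U)$ for a fixed interval $U$.

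Let $\pi(y)=\gamma(x\in U\mid y)$. The output laws under $p$ and $\gamma$ have density ratio $\pi/\gamma(U)$. By Jensen's inequality,
$$H_\sigma(p)=\mathbb E_p[-\log\pi]\le2\log\mathbb E_p[\pi^{-1/2}]=2\log\Big(1+\frac{\mathbb E_\gamma[\sqrt\pi-\pi]}{\gamma(U)}\Big).$$
Since $\log(1+t)\le\sqrt t$, it remains to show that $\mathbb E_\gamma[\sqrt\pi-\pi]\le3\sigma$.

For quantization, $\pi\in\{0,1\}$ outside at most two intervals of mass $\sigma$, which suffices.

For Gaussian noise, under $\gamma$ the law of $x$ given $y$ is $\mathcal N(\bar y,\omega)$. Here $\omega=\sigma^2/(1+\sigma^2)$ and $\bar y\sim\mathcal N(0,1/(1+\sigma^2))$. The Gaussian tail bound gives
$$\sqrt\pi-\pi\le\sqrt{\min(\pi,1-\pi)}\le\sum_{a\in\partial U}e^{-(\bar y-a)^2/(4\omega)} .$$
There are at most two terms. Bounding the density of $\bar y$ by its maximum shows that each has expectation at most $\sqrt2\,\sigma$. □

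We need two elementary bounds. An interval $C$ of length $\ell$ containing $t$ has $\gamma(C)\ge\ell\,\varphi(|t|+\ell)$, so
$$\gamma(C)^{-1/2}\le2\ell^{-1/2}e^{(t^2+\ell^2)/2}.\tag{9}$$
Under Assumption 1,
$$\mathbb Ee^{x_{0,i}^2/2}=\mathbb E\Big[(1-v_i^2)^{-1/2}e^{\mu_i^2/(2(1-v_i^2))}\Big]\le3.\tag{10}$$

**Lemma C.3.** *The law $p_0$ has a box representation of cost $M_0\le cd\rho^{-1/2}$.*

*Proof.* We use the auxiliary variable of slice sampling (Neal, 2003). Condition on $(\mu,v)$. The density $f_i$ of $x_{0,i}$ with respect to $\gamma$ is proportional to a Gaussian density of variance $v_i^2/(1-v_i^2)\ge\rho^2$.

Draw independent $\lambda_i\sim{\rm Exp}(1)$, and let
$$U_i=\{t:f_i(t)\ge e^{-\lambda_i}f_i(x_{0,i})\}.$$
The point $(x_{0,i},\,e^{-\lambda_i}f_i(x_{0,i}))$ has law $\gamma\otimes{\rm Lebesgue}$ restricted to the region under the graph of $f_i$. So $U$ is a box representation.

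The interval $U_i$ contains $x_{0,i}$ and has length at least $\rho\sqrt{\lambda_i}$. Apply (9) to a subinterval of length $\rho\min(1,\sqrt{\lambda_i})$ that contains $x_{0,i}$. The claim follows from (10) and $\mathbb E\lambda_i^{-1/4}<\infty$. □

**Lemma C.4.** *If $p$ has a box representation of cost $M$, then $T_\#p$ has one whose cost $M'$ satisfies, on average over the grid,*
$$\mathbb EM'\le6M+c\,2^{N/2}\sum_i\mathbb E_pe^{x_i^2/2}.$$

*Proof.* Fix the grid. Let $P$ be the box from Lemma B.1 that contains $x$. Given $(U,P)$, the point $x$ has law $q(\cdot\mid U\cap P)$. Since $T$ is diagonal and affine on $P$ in the coordinates $u$, the box $U'=T(U\cap P)$ represents $T_\#p$. By (6), $\gamma(U_i')\ge\gamma(U_i\cap P_i)/3$.

Given $U$ and the level-$N$ cell, $U_i\cap P_i$ is one of at most three pieces of $U_i\cap C_{N,i}$, selected in proportion to its mass. By Cauchy–Schwarz, this subdivision multiplies the expected inverse square root of the mass by at most $\sqrt3$. Hence
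$$\mathbb E\,\gamma(U_i')^{-1/2}\le3\,\mathbb E\,\gamma(U_i\cap C_{N,i})^{-1/2}.$$
Summing over the level-$N$ intervals $C$,
$$\mathbb E[\gamma(U_i\cap C_{N,i})^{-1/2}\mid U]=\sum_C\frac{\gamma(U_i\cap C)^{1/2}}{\gamma(U_i)}\le2\gamma(U_i)^{-1/2}+\mathbb E[\gamma(C_{N,i})^{-1/2}\mid U].$$
The inequality holds because at most two intervals meet $U_i$ without lying inside it.

Finally, apply (9) with $\ell=2^{1-N}R_i\le R_i/2$. The variable $R_i$ is independent of $x$, and $\mathbb E[R^{-1/2}e^{R^2/8}]<\infty$. This gives the claim. □

*Proof of Theorem 2.* Let $x_k\sim p_k$ be the image of $x_0$ after $k$ layers. By Lemma B.1, $|x_{k,i}|\le\max(B,|x_{0,i}|)$. Together with (10) and $t^2\le2e^{t^2/4}$, this gives
$$\mathbb Ee^{x_{k,i}^2/2}\le e^{L/2}+3,\qquad\mathbb E[x_{k,i}^2\mathbf 1_{x_{k,i}^2>L}]\le6e^{-L/4}.\tag{11}$$
By convexity, $\mathcal G(p_0)\le d(\frac18+\log\frac1\rho)\le d/\rho$. By (6) and (7), every $\mathcal G(p_k)$ is finite.

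*The hidden divergence stays small.* Let $M_k$ be the costs supplied by Lemmas C.3 and C.4, and put $e_k=2^{-b_k/2}\,\mathbb EM_k/d$. Since $1/\rho\le e^L$, we have $e_0\le c\,2^{-2L}e^{L/2}\le ce^{-L/2}$.

In round $k$ we have $N=b_k+L$ and $b_{k+1}=b_k+4L$. Therefore
$$e_{k+1}\le2^{-2L}\big(6e_k+c\,2^{L/2}e^{L/2}\big)\le\tfrac12e_k+ce^{-L/2},$$
where we used $2^{3/2}>e$. So $e_k\le ce^{-L/2}$ uniformly in $k$. Lemma C.2 gives
$$\mathbb E\,H_{\sigma_{b_k}}(p_k)\le cde^{-L/2}.\tag{12}$$

*Contraction.* Let $G_k=\mathbb E\,\mathcal G(p_k)$ and $\beta=\eta\kappa/6$. The grid of round $k$ is independent of $p_k$ and $s^{(k)}$, so Theorem 1 applies conditionally on them. Combine it with Definition 1, Lemma C.1, (11), (12) and $b_k+1\le5KL$:
$$G_{k+1}\le(1-\beta)G_k+\beta\,cde^{-L/2}+\frac\eta4\varepsilon_{\rm sc}^2+125KLde^{-L/4}.$$
Iterating,
$$G_K\le e^{-\beta K}\frac d\rho+\frac{3\varepsilon_{\rm sc}^2}{2\kappa}+cde^{-L/2}+\frac{125KLd}{\beta}e^{-L/4}.$$
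Since $\beta K\ge\Lambda$, the first term is at most $\varepsilon/2$. Since $1/\beta=O(L\log^2L/\kappa)$, the last two terms total at most $cL^6d\kappa^{-2}e^{-L/4}$. This is at most $\varepsilon/2$ when $c_0$ is large. By (1), the KL bound follows.

*Cost.* One pass through all the layers uses $\sum_{k<K}(b_k+1)=O(K^2L)=\widetilde O(\Lambda^5/\kappa^2)$ evaluations. A forward pass also gives the density, $\widehat p(x_0)=q(x_0)\prod_k{\rm Jac}_k(x_k)$. □

## D PROOF OF THEOREM 3

For a law $p$ on $\{\pm1\}^n$, let $\nu$ be the uniform law and put $\mathcal G(p)=D_{\rm KL}(p\|\nu)$. Advantages refer to the loss (5).

**The layer.** After training $f$, draw $t\sim{\rm Unif}(0,L]$. Independently for each $i$, draw $V_i\sim\mathcal N(t,t)$, and declare $i$ *erased* with probability $\min(1,e^{-2V_i})$. Freeze these choices.

Given $x$, put $y_i=V_i$ if $i$ is erased, and $y_i=x_iV_i$ otherwise. Thus $y$ depends only on the unerased bits. Define
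$$r=f_t(y)-\tanh y,\qquad\psi_i=\mathbf 1_{i\text{ erased}}\,(1+|\tanh y_i|)\,x_i,$$
$$Q(x)=2^{-n}\prod_i\Big(1+\frac{r_i\psi_i}8\Big).$$
We have $|r_i\psi_i|\le4$, and $r$ does not depend on the erased bits. So $Q$ is a probability distribution. Under $Q$, the unerased bits are uniform, and the erased bits are independent given them.

Let $\bar Q=(Q+\nu)/2$. Order the strings lexicographically, with the unerased coordinates first. Assign them consecutive half-open subintervals of $[0,1)$ of lengths $\bar Q(x)$. The encoder outputs a uniformly random multiple of $2^{-(n+L)}$ in the interval of $x$, written as $n+L$ bits.

The decoder maps any such multiple to the string whose interval contains it. The unerased bits are its leading digits, and they determine $y$. After one evaluation of $f_t$, the $\bar Q$-mass of every longer prefix is explicit. The erased bits then follow by bisection.

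**Lemma D.1.** *The encoded law $p'$ satisfies $\mathbb E\,\mathcal G(p')\le\mathcal G(p)-\frac{A(p,f)}{32L}+2^{2-L}$.*

*Proof.* Fix $t$. Let $\phi_\pm$ be the densities of $\mathcal N(\pm t,t)$, so that $\phi_-(y)/\phi_+(y)=e^{-2y}$. On the event of erasure, $V_i$ has density $\min(\phi_+,\phi_-)$. On its complement, $V_i$ has density $(\phi_+-\phi_-)_+$.

It follows that $y$ given $x$ has law $\mathcal N(tx,tI)$. Moreover, given $(x,y)$, coordinate $i$ is erased with probability $\min(1,e^{-2x_iy_i})$. The identity $e^{-2y}(1+\tanh y)=1-\tanh y$ now gives
$$\mathbb E[\psi_i\mid x,y]=x_i-\tanh y_i .$$
Using $\psi_i^2\le4$, and $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, we obtain
$$\mathbb E\log\frac{Q(x)}{\nu(x)}\ge\frac1{16}\,\mathbb E\big[2\langle r,x-\tanh y\rangle-\|r\|^2\big].$$
The average of the right side over $t$ is $A(p,f)/(16L)$. Also $\log(\bar Q/\nu)\ge\frac12\log(Q/\nu)$.

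Since $\bar Q(x)\ge2^{-n-1}$, the number of code points in the interval of $x$ satisfies
$$\#(x)\ge2^{n+L}\bar Q(x)-1\ge2^{n+L}\bar Q(x)(1-2^{1-L}).$$
Distinct strings have disjoint sets of code points. Hence
$$\mathcal G(p')=\mathcal G(p)-\mathbb E_p\log\big(2^{-L}\#(x)\big)\le\mathcal G(p)-\mathbb E_p\log\frac{\bar Q}\nu+2^{2-L}.$$
Averaging over the frozen choices proves the lemma. □

**Lemma D.2.** $A^*(p)\ge2\big(\mathcal G(p)-ne^{-L/2}\big)$.

*Proof.* Let $\Delta(t)$ be the KL divergence between the laws of $y=tx+\sqrt t\,z$ under $p$ and under $\nu$. Parts 1 and 2 of Lemma A.1, with $\sigma^2=1/t$, give
$$\Delta'(t)=\tfrac12\,\mathbb E_p\big\|\mathbb E_p[x\mid y]-\tanh y\big\|^2 .$$
By convexity, $\Delta(t)\le2nt$, which tends to zero with $t$. So $A^*(p)=2\Delta(L)$.

At $t=L$, the chain rule and the nonnegativity of discrete entropy give
$$\mathcal G(p)-\Delta(L)\le\mathbb E[-\log\nu(x\mid y)]=\sum_i\mathbb E\log(1+e^{-2x_iy_i})\le\sum_i\mathbb Ee^{-x_iy_i}=ne^{-L/2}.\qquad\square$$

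*Proof of Theorem 3.* The string has $dL$ bits initially and $(d+K)L$ bits at the end. To sample, draw a uniform final string and apply the $K$ decoders. Then draw a point from $q$ conditioned on the resulting quantization cell.

Let $G_k$ be the expected divergence of the $k$th string from the uniform law, and let $\beta=\kappa/(16L)$. Lemmas D.1 and D.2 and Definition 1 give
$$G_{k+1}\le(1-\beta)G_k+\beta(d+K)Le^{-L/2}+\frac{\varepsilon_{\rm sc}^2}{32L}+2^{2-L}.$$
Since $G_0\le dL$ and $\beta K\ge L$,
$$G_K\le dLe^{-L}+(d+K)Le^{-L/2}+\frac{64L\,2^{-L}}\kappa+\frac{\varepsilon_{\rm sc}^2}{2\kappa}.$$
The decoders recover the initial string exactly. By data processing, the expected KL divergence from the true law of that string to its generated law is at most $G_K$.

By the chain rule, the final draw adds exactly the hidden divergence of $p_0$ under quantization. By Lemmas C.2 and C.3, this is at most $cd\rho^{-1/2}2^{-L/2}$. When $c_0$ is large, all terms other than $\varepsilon_{\rm sc}^2/(2\kappa)$ sum to at most $\varepsilon$. □
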